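# The Price of Local Guards in Dolev *et al*'s BFS Spanning Tree Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the unfair daemon, Dolev *et al*'s BFS algorithm has exponentially long executions. We ask whether making nodes wait can remove them. We consider all variants in which a node sees up to distance $k$ and has arbitrary private memory, but shares no new variable, keeps the parent-correction action, and moves its distance only towards the value prescribed by the original rule, never past it. On $n$-node networks, the best such variant needs $2^{\Theta(n/k)}$ moves in the worst case, up to a polynomial factor. The lower bound needs only $k$ corrupted distances, each off by one. The upper bound holds for arbitrary initial values, and is obtained by forbidding increases near non-smooth edges. In contrast, one additional shared bit gives polynomially many moves with $k=1$.

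## 1 Introduction

A self-stabilizing algorithm recovers from any transient corruption of its variables. The cost of recovery is measured in rounds, which count time, and in moves, which count work. The two measures can be far apart. The BFS spanning tree algorithm of Dolev, Israeli and Moran [7] lets each node repeatedly set its distance to one plus the smallest distance of a neighbor. It needs $O(D)$ rounds, where $D$ is the diameter, yet an unfair daemon can make it perform exponentially many moves [5].

Altisen and Bozga [1] gave a potential function for this algorithm. They call an edge *smooth* when the distances at its endpoints differ by at most one. Steps that involve only smooth edges are handled by the sum of the distances. The other steps need a lexicographic order, which is where a large bound arises.

Smoothness is a tool of their proof, but a node can also test it. This suggests the question of this paper. *What happens if a node refuses to increase its distance while it sees a non-smooth edge, and can any other local waiting policy do better?*

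**Related Work.** Devismes and Johnen [5] showed that the number of steps of the algorithm is not bounded by any function of the topology, and that it is exponential for the version with bounded variables. Devismes, Ilcinkas, Johnen and Mazoit [3] proved an exponential bound for the rollback compiler, using a chain of gadgets that each double the number of updates. We reuse this doubling idea. Both results exhibit a schedule for a given algorithm. We know of no earlier exponential bound that holds for every choice of guards.

BFS algorithms with polynomially many moves are known. That of Cournier, Rovedakis and Villain [2] takes $O(D^2)$ rounds and $O(n^6)$ steps, and the constructions of [3,4] reach $O(D)$ rounds and $O(n^3)$ moves. All of them use additional shared variables. Algorithms that read up to distance $k$ were studied by Goddard *et al* [9]. Waiting for smoothness before incrementing is the usual rule of asynchronous unison [8].

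**Contributions.** We study *$k$-local variants* of the algorithm (Definition 1). They may use identifiers, the value of $n$, unbounded private memory and a view of radius $k$. They may not share a new variable, alter the root and parent-correction actions, or move a distance away from or past the value prescribed by the original rule.

- Every $k$-local variant has an execution of at least $2^{\lfloor (n-3k-7)/(9k+20)\rfloor}$ steps, for $n\ge 3k+7$. This holds under the central daemon, with maximum degree 3, after only $k$ distances are decreased by one (Theorem 1).
- Forbidding increases when a non-smooth edge is nearby gives a $k$-local variant with $O(n^4 2^{6n/k})$ moves and at most $2D+2$ rounds (Theorem 2). Already for $k=1$, the bound is independent of the initial values. Hence a $k$-local variant with polynomially many moves exists if and only if $k=\Omega(n/\log n)$.
- If neighbors can read one bit of the private memory, radius 1 suffices for $O(n^4)$ moves and $3D+3$ rounds (Theorem 3). These bounds do not improve on [3,4]. They show that the ban on new shared variables cannot be relaxed at all.

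Unlike the proof in [1], ours have not been mechanized.

**Organization.** Section 2 defines the algorithm and its variants. Section 3 proves the lower bound. Section 4 derives the upper bound from a counting proposition, which Section 5 proves with a potential function. Section 6 treats the additional bit, and Section 7 concludes.

## 2 The BFS Algorithm and its Local Variants

The network is a connected undirected graph with $n\ge2$ nodes and a root $r$. We write $\mathrm{dist}(p)$ for the distance from $p$ to $r$. Each node $p$ has a *value* $p.d\in\mathbb N$ and a pointer $p.par$ to a neighbor. Let
$$Dist_p=1+\min\{q.d \mid q \text{ is a neighbor of } p\}.$$
We use the formulation of [1], denoted $\mathcal{BFS}$.

| Action | Node | Guard | Statement |
|---|---|---|---|
| $Root$ | $r$ | $r.d\ne0$ | $r.d:=0$ |
| $CD$ | $p\ne r$ | $p.d\ne Dist_p$ | $p.d:=Dist_p$ |
| $CP$ | $p\neq r$ | $p.d=Dist_p$ and $p.par.d+1\ne p.d$ | $p.par:=$ first neighbor of value $p.d-1$ |

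In a *step*, the unfair daemon activates any non-empty set of enabled nodes, which simultaneously make one *move* each. The *central* daemon activates one node per step. The first *round* is the shortest prefix of the execution in which every initially enabled node moves or becomes disabled. Later rounds are defined in the same way on the remaining suffix.

A non-root node is *wrong* if $p.d\ne Dist_p$. When $r.d=0$, no node is wrong exactly when all values equal the true distances. A configuration is *tidy* if the guard of $CP$ holds nowhere, and *legitimate* if it is tidy and all values equal the true distances. The legitimate configurations are the terminal configurations of $\mathcal{BFS}$.

The *$k$-view* of $p$ consists of the identifiers, root flags, neighbor lists and variables $d$ and $par$ of all nodes within distance $k$ of $p$.

**Definition 1.** Let $k\ge1$. A *$k$-local variant* is an algorithm in which each node has the variables $d$ and $par$ and an arbitrary private memory, subject to the following conditions.

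1. Whether a node is enabled, and what it writes, depend only on its $k$-view, its own private memory and $n$.
2. The root runs Action $Root$. A node satisfying the guard of $CP$ is enabled, and executes $CP$ when activated. It may also update its private memory.
3. Any other move of a non-root node $p$ either changes only its private memory, or replaces $p.d$ by a value between $p.d$ (excluded) and $Dist_p$ (included). In the second case it may also rewrite $p.par$ and its private memory.
4. From every configuration of every network, some execution reaches a configuration whose values are the true distances.

The definition covers $\mathcal{BFS}$ itself, and every convergent modification by stronger guards for $CD$, local priorities, partial corrections or private hold-down counters.

## 3 A Lower Bound for All Local Variants

Fix a $k$-local variant. We do not know its guards, so we must show that the moves we need cannot be refused. Throughout this section $r.d=0$.

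### 3.1 Forced Moves

**Lemma 1.** *Let $\gamma$ and $\gamma'$ be configurations of two networks on the same nodes. Suppose that $\gamma'$ is tidy and that its set $X$ of wrong nodes is non-empty. Suppose also that every node of $X$ has the same $k$-view and private memory in $\gamma$ and $\gamma'$. Then some node of $X$ changes its value when it alone is activated sufficiently many times from $\gamma$.*

*Proof.* By condition 4, some execution from $\gamma'$ changes a value. Consider the first step that does so, and a node $p$ whose value changes in it. Since $\gamma'$ is tidy, the earlier steps change only private memories. Hence $p\in X$, and the view of $p$ is constant up to that step. By condition 1, $p$ can make the same sequence of moves from $\gamma$. ∎

### 3.2 The Network and its Pulses

Let $w=k+2$. A *track* is a path of $3w$ nodes, divided into a first, a middle and a last third. The network $H$ has tracks $A_0,\dots,A_g$ called *stems*. For $1\le i\le g$, it also has two tracks $B_i,B'_i$ called *branches* and two nodes $x_i,y_i$ called *junctions*. They are connected as follows, with every track read from left to right:

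```
                 B1                      B2
               /    \                  /    \
 r -- A0 -- x1        y1 -- A1 -- x2          y2 -- ... -- Ag
               \    /                  \    /
                 B1'                     B2'
```

This uses $3k+7+g(9k+20)$ nodes. We take $g=\lfloor (n-3k-7)/(9k+20)\rfloor$ and attach the remaining nodes to $r$ as a path.

Every edge joins nodes at consecutive distances from $r$. Orienting the edges away from $r$ defines *predecessors*, *successors* and *downstream* nodes. The tracks *following* a track are those that leave the junction at its end. There are zero, one or two of them.

We only use values of the form
$$p.d=\mathrm{dist}(p)-1 \ \text{ for } p\in S,\qquad p.d=\mathrm{dist}(p)\ \text{ for } p\notin S,$$
where $\mathrm{dist}$ always refers to $H$ and $r\notin S$. The nodes of $S$ are called *low*. In $H$, $Dist_p$ equals $\mathrm{dist}(p)-1$ if $p$ has a low predecessor, and $\mathrm{dist}(p)$ otherwise. So there are two kinds of wrong nodes:

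- a *head* is not low but has a low predecessor;
- a *tail* is low but has no low predecessor.

Both are wrong by exactly one. By condition 3, a change of value therefore adds a head to $S$ or removes a tail from $S$. After each such change, our daemon executes the enabled $CP$ actions one at a time, which makes the configuration tidy.

Let $\gamma$ be a tidy configuration of $H$ with low set $S$, and let $X$ be a non-empty set of nodes. A *witness* for $X$ is a network $H'$ on the same nodes, together with a low set $S'$, such that:

- the wrong nodes of $(H',S')$ are exactly those of $X$;
- all nodes within distance $k+1$ of $X$ have the same values and neighbor lists in $(H,S)$ and $(H',S')$.

*If $X$ has a witness, the daemon can make some node of $X$ change its value.* To see this, complete $(H',S')$ to a configuration $\gamma'$. Copy the private memories from $\gamma$, and copy the pointers of the nodes within distance $k$ of $X$. At these nodes the guard of $CP$ is false, as in $\gamma$. The other non-root nodes are not wrong, so they can be given correct pointers. Then $\gamma'$ is tidy and Lemma 1 applies.

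We need one modification of $H$. Let $u,z,v$ be the last three nodes of the first third of a track, in this order. The *shortcut* of the track is the new edge $uv$. With this edge, if $v$ is low and $u,z$ are not, then $v$ is not wrong. The edge does not affect $Dist_u$. Thus a head far from $v$ cannot rule out that the low values behind it are correct.

A track *carries a pulse* when its low nodes are exactly its middle third.

**Lemma 2.** *Consider a tidy configuration whose low set is a union of pulses. Suppose that a track $A$ carries a pulse and no track downstream of $A$ does. Then the central daemon can reach a tidy configuration in which this pulse is replaced by one pulse on each track following $A$, and the rest of the low set is unchanged.*

*Proof.* We proceed in two phases. Note that a path crossing a whole third of a track has length greater than $k+1$.

*Advancing the heads.* Let $P$ consist of the last third of $A$, the junction after $A$ if there is one, and the first two thirds of each following track. We make all of $P$ low.

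While this is not done, let $X$ be the set of heads in $P$. Nodes of $P$ become low in downstream order, so $X$ is a single node, or one node on each of two following branches. Let $H'$ be $H$ with the shortcut $uv$ of $A$. Let $S'$ consist of $v$, the middle third of $A$ and the low nodes of $P$. If one of two following branches, say $C$, already has its first two thirds low, add to $S'$ all nodes downstream of these two thirds.

The wrong nodes of $(H',S')$ are exactly $X$. It differs from the current pair $(H,S)$ in three places.

- At $u$ and $v$. A path from $X$ to them crosses the middle third of $A$ or the branch parallel to $A$.
- At the other pulses. These lie on tracks disjoint from $X$, so a path from $X$ to them crosses a first or last third.
- At the nodes added for $C$. In this case $X$ lies on the other branch. A path from $X$ to these nodes crosses the last third of that branch or the first third of $C$.

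So we have a witness, and one more node of $P$ can be made low.

*Advancing the tails.* Let $Q$ consist of the last two thirds of $A$, the junction after $A$ if there is one, and the first third of each following track. We remove all of $Q$ from the low set.

While this is not done, let $X$ be the set of tails in $Q$. Again $X$ is a single node, or one node on each of two following branches. Take $H'=H$, and let $S'$ consist of $X$ and all nodes downstream of $X$. Its wrong nodes are exactly $X$.

The nodes of $S\setminus S'$ lie in middle thirds of tracks disjoint from $X$. The nodes of $S'\setminus S$ lie beyond the middle thirds of the following tracks. In both cases, every path from $X$ to them crosses a whole third. So we have a witness, and one more node of $Q$ can be removed.

Adding $P$ and then removing $Q$ gives the required low set. ∎

**Theorem 1.** *Let $n\ge3k+7$. There is an $n$-node network of maximum degree at most 3, and a set of $k$ nodes, with the following property. For every $k$-local variant, take a legitimate configuration, with any private memories, and decrease the values of these $k$ nodes by one. Then the central daemon can produce at least $2^{\lfloor (n-3k-7)/(9k+20)\rfloor}$ steps that change a value.*

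*Proof.* Use $H$, and make the first $k$ nodes of the middle third of $A_0$ low.

We first extend them to a pulse. Suppose that the first $j$ nodes of this third are low, with $k\le j<w$, and that all non-root pointers lead to predecessors. Obtain $\gamma'$ by adding the shortcut $uv$ of $A_0$, making $v$ low and setting $v.par=u$. Then $\gamma'$ is tidy, and its only wrong node is the head, at distance $j+1>k$ from $v$. By Lemma 1 the head can be made low. After a $CP$ move if necessary, it points to its predecessor again. Doing this twice gives a tidy configuration with a pulse on $A_0$.

To *flush* a track, apply Lemma 2 to it, and then flush the following tracks one after the other. By induction, starting from $A_g$, a flush leaves no pulse on the track or downstream of it, and does not alter other pulses. Since neither of two parallel branches is downstream of the other, the hypothesis of Lemma 2 holds at every call. For $i<g$, flushing $A_i$ flushes $A_{i+1}$ twice, once through each branch. Hence flushing $A_0$ flushes $A_g$ exactly $2^g$ times, and each of these flushes changes a value. ∎

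## 4 Overview of the Upper Bound

As in [1], an edge is *non-smooth* if the values at its endpoints differ by at least 2. We call its lower endpoint a *foot*. Algorithm $\mathcal{BFS}_k$ is $\mathcal{BFS}$ with Action $CD$ replaced by:

> **if** $p.d>Dist_p$, or ($p.d<Dist_p$ and there is no foot within distance $k-1$ of $p$) **then** $p.d:=Dist_p$.

The guard depends only on the $k$-view. It uses no identifiers, private memory or global knowledge. For $k=1$, it says that a node may increase its value only when all its edges are smooth.

To analyze simultaneous moves, we split them into two kinds of *elementary moves* of a non-root node $p$.

- A *drop* sets $p.d:=Dist_p$. It is allowed when $p.d>Dist_p$.
- A *lift* sets $p.d:=p.d+1$. It is allowed when every neighbor has value $p.d$ or $p.d+1$.

A *run* is a finite sequence of elementary moves. It is a *$k$-run* if each lift is made with no foot within distance $k-1$ of the lifted node. Every run is a 1-run.

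**Lemma 3.** *A lift changes neither the set of non-smooth edges nor the values at their endpoints. A drop of $p$ writes one plus the value of a foot, and afterwards $p$ is not the upper endpoint of any non-smooth edge. In particular, a node can become a foot only by its own drop.*

*Proof.* The edges of a lifted node are smooth both before and after the lift. Before a drop of $p$, a neighbor of minimum value has value at most $p.d-2$, so it is a foot. After the drop, $p$ exceeds no neighbor by more than one. ∎

**Lemma 4.** *A step of $\mathcal{BFS}_k$ in which the root does not move has the same effect on values as a $k$-run. This run has at least one elementary move per $CD$ move, and its lifts precede its drops.*

*Proof.* First treat the increasing nodes, in any order. By Lemma 3, the feet do not change meanwhile. A node that increases by one still has no smaller neighbor at its turn, so it can be lifted. A node that increases by two has all its neighbors exactly one above it. None of them increases in this step, so it can be lifted twice. Larger increases do not occur, since an increasing node is not a foot.

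Then treat the decreasing nodes, in non-increasing order of their new values. Let $p$ have new value $x+1$, due to a neighbor $q$ of value $x$. As $q$ was a foot, it has not been lifted. If $q$ decreases, it is treated after $p$. The neighbors of $p$ that have already dropped have values at least $x+1$. So $Dist_p$ is still $x+1$ at the turn of $p$. ∎

The core of the upper bound is the following statement, proved in Section 5.

**Proposition 1.** *Every $k$-run has $O(n^3\,2^{6n/k})$ moves, with an absolute implied constant.*

**Theorem 2.** *Under the unfair daemon and from any configuration, $\mathcal{BFS}_k$ terminates in a legitimate configuration within $O(n^4\,2^{6n/k})$ moves and $2D+2$ rounds.*

*Proof.* *Moves.* The root moves in at most one step. Apply Lemma 4 and Proposition 1 to finite parts of the execution before and after that step. This bounds the number of $CD$ moves by $O(n^32^{6n/k})$. While no value changes, each node executes $CP$ at most once. The bound on moves follows.

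*Correctness.* In a terminal configuration $r.d=0$. There is no foot, since the upper endpoint of a non-smooth edge would be enabled. So the configuration is also terminal for $\mathcal{BFS}$.

*Rounds.* We claim that, from the end of round $j+1$ onwards,

- (a) $p.d\le\mathrm{dist}(p)$ whenever $\mathrm{dist}(p)\le j$;
- (b) every foot has value at least $j$.

For $j=0$, this only says that $r.d=0$. Assume the claim for $j$.

A node $p$ at distance $j+1$ has $Dist_p\le j+1$ forever. If its value is larger than $j+1$, it stays enabled until it moves. This gives (a) for $j+1$.

By Lemma 3, all further drops write values at least $j+1$. So no new non-smooth edge with lower value $j$ appears, and a foot of value $j$ cannot change its value. The upper endpoint of such an edge stays enabled until it moves, which makes the edge smooth. This gives (b) for $j+1$.

After $D+1$ rounds, all values are therefore at most the true distances, and no foot ever exists again. From then on, values never decrease and every wrong node is enabled. If all nodes satisfy $p.d\ge\min(j,\mathrm{dist}(p))$, then all non-root nodes satisfy $Dist_p\ge\min(j+1,\mathrm{dist}(p))$, and their values reach this bound within one round. So $D$ more rounds make all values correct. One last round corrects the pointers. ∎

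In particular, $\mathcal{BFS}_k$ is a $k$-local variant. Theorems 1 and 2 give the following.

**Corollary 1.** *Up to a factor polynomial in $n$, the least worst-case number of moves of a $k$-local variant is $2^{\Theta(n/k)}$. For $k=k(n)$, it is polynomially bounded if and only if $k=\Omega(n/\log n)$. The same holds for steps, and under the central daemon.*

## 5 A Decreasing Potential Function for $k$-runs

The potential of [1] lists the non-smooth edges by their lower value and compares the lists lexicographically. We use the same kind of order, but make it much coarser. We first show that a chain of increasing values has length $O(n)$. We then replace the non-smooth edges by $O(n/k)$ tokens. Finally, we group values into blocks of length about $k/2$, so that each chain meets only $O(n/k)$ blocks.

### 5.1 Bounds on Distance Values

A *climb* in a run is a sequence of pairs (node, time), with non-decreasing times, along which the values strictly increase. The nodes need not be distinct or adjacent. Bounds on the rise of a single node are known for unison [4, Lemma 15]. We need a bound for sequences that may change node.

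**Lemma 5.** *Every climb has at most $2n-1$ entries.*

*Proof.* Let $T$ be a subtree of the network that contains $r$ and all nodes of the climb. We prove the bound $2|T|-1$ by induction on $|T|$. If $T=\{r\}$, it holds because the root does not move in a run.

Otherwise, let $p\ne r$ be a leaf of $T$ and let $q$ be its neighbor in $T$. It suffices to eliminate $p$ from the climb at the cost of at most two entries. Suppose that $p$ occurs, and let its first and last entries have values $x$ and $y$. The portion of the climb from the first of these entries to the last has at most $y-x+1$ entries. If $y\le x+1$, delete this portion.

If $y\ge x+2$, then during the time span of the portion, $p$ is lifted from $x$, and later from $y-1$. At the first of these lifts $q.d\le x+1$, and at the second $q.d\ge y-1$. Values increase by only one at a time. So $q$ takes the values $x+1,\dots,y-1$, in this order, within the time span. Replace the portion by these $y-x-1$ entries. ∎

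**Lemma 6.** *In any run, the number of drops exceeds the number of lifts by at most $2n^3$.*

*Proof.* Whenever a value $x$ is written, some node holds $x-1$ just before. Hence each value in the run ends a climb of consecutive integers that starts from an initial value. By Lemma 5, fewer than $2n^2$ distinct values occur. Consider the position of $p.d$ in the sorted list of these values. A lift increases it by one, and a drop decreases it by at least one. Summing over $p$ gives the bound. ∎

### 5.2 Links and Tokens

Fix a $k$-run. For the analysis only, we maintain *links* between neighbors. They are unrelated to the $par$ variables. Initially there are none.

- When $p$ drops, its link is set to a neighbor of minimum value. That neighbor is a foot just before the move.
- When $p$ is lifted, all links to $p$ are erased.

By induction, a link always leads to a strictly smaller value. So the links form a forest, and a node that has a link cannot be lifted. We call the node without a link in each tree its *base*. Depth is measured from the base, and every node counts as its own descendant.

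A drop moves a whole subtree below a foot. A lift of a base of value $b$ turns that base and each of its children into bases, all of value $b+1$.

A node is *live* if it has a foot among its descendants. It is *fresh* if it has not moved yet. Fresh nodes are bases, and a tree is called fresh if its base is.

**Lemma 7.**

1. *A node can become live only by its own drop. A lift leaves the lifted node not live, and does not change the liveness of other nodes.*
2. *In a tree that is not fresh, every foot has depth at least $k-1$.*

*Proof.* (1) A lift preserves the feet and all subtrees except that of the lifted node. This node becomes a singleton and is not a foot.

Now let $p$ drop and link to $q$, and let $y\ne p$ be live afterwards. If $p$ is now a descendant of $y$, then $q$ was a descendant of $y$ before the move, and $q$ was a foot. Otherwise, the descendants of $y$ were already its descendants, and none of them has become a foot. In both cases $y$ was live.

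(2) Initially all trees are fresh. When a base is lifted, the feet of its tree have depth at least $k$, by the definition of a $k$-run. Afterwards they have depth at least $k-1$. When $p$ drops into a tree that is not fresh, it links to a foot, so its whole subtree lands at depth at least $k$. Only $p$ can become a foot, and nodes outside its subtree keep their base and depth. ∎

Let $h=\lceil k/2\rceil$. Consider a tree that is not fresh, with base value $b$. Its *level* is $\ell=\lceil b/h\rceil$. Its *tokens* are its live nodes of depth $\ell h-b$. This depth lies between $0$ and $h-1$. Fresh trees have no tokens. An *anchor* is a token or a fresh node.

**Lemma 8.** *At any time there are at most $n/h$ tokens, and every foot is a descendant of an anchor.*

*Proof.* A token has depth at most $h-1$, and has a descendant of depth at least $k-1$ by Lemma 7. So its subtree has at least $k-h+1\ge h$ nodes. The subtrees of distinct tokens are disjoint, which gives the first claim.

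A foot in a fresh tree descends from a fresh node. Any other foot has depth at least $k-1\ge h-1$. So it has an ancestor at the token depth, and that ancestor is live. ∎

### 5.3 Potential Function and Proof of Proposition 1

We label the trees that are not fresh. When a fresh node $s$ is lifted, the resulting trees get the label $s$. When the base of a labeled tree is lifted, the resulting trees inherit its label.

Let $v_s$ be the initial value of $s$. A base of value $b$ and label $s$ ends a climb with values $v_s,v_s+1,\dots,b$, formed by the successive bases from which it arose. By Lemma 5, $v_s<b\le v_s+2n-2$. So the trees labeled $s$ have at most $L=\lfloor 2n/h\rfloor+2$ possible levels.

Define the potential $\pi_s\in\mathbb N^L$ as the vector that counts the tokens labeled $s$ at each level, lowest level first. It is zero until $s$ moves. Call a move *critical* if it is the first move of a node or if it changes the set of tokens.

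**Lemma 9.** *No move other than the first move of $s$ increases $\pi_s$ lexicographically. Every critical move that is not a first move strictly decreases some $\pi_s$. Consequently, there are at most $4n\,2^{6n/k}$ critical moves.*

*Proof.* Consider a drop of $p$. Afterwards, the subtree of $p$ lies in a fresh tree or at depth at least $k>h-1$, so it contains no token. All other nodes keep their base and depth, and none of them becomes live. Thus tokens can only disappear, and those that remain keep their label and level.

A lift of a fresh node $s$ affects only $\pi_s$. Now consider a lift of a base $x$ of value $b$ and label $s$. Other labels are unaffected.

- If $h$ does not divide $b$, the new trees have the same level as the old one. The token depth decreases by one, as does the depth of every node of the tree other than $x$. So the tokens are unchanged.
- If $h$ divides $b$ and $x$ is not live, these nodes include no token, either before or after the move.
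- If $h$ divides $b$ and $x$ is live, then $x$ is a token of level $b/h$. It disappears, and all new tokens have level $b/h+1$. So $\pi_s$ strictly decreases.

This proves the first two claims. By Lemma 8, the entries of $\pi_s$ sum to at most $N=\lfloor n/h\rfloor$. Hence $\pi_s$ takes at most
$$\binom{N+L}{N}\le 2^{3n/h+2}\le 4\cdot2^{6n/k}$$
values. For each $s$, this number bounds the strict decreases of $\pi_s$ together with the first move of $s$. ∎

**Lemma 10.** *A $k$-run with $C$ critical moves has at most $4n^2(C+1)+2n^3$ moves.*

*Proof.* Consider a segment of the run without critical moves. The set of anchors is constant in it. No anchor moves, since a token that drops or is lifted ceases to be a token.

Call a node *held* if it is a proper descendant of an anchor. A held node has a link, so it cannot be lifted. A dropping node links to a foot. By Lemma 8, it becomes held, together with its whole subtree.

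A held node stays held until the end of the segment. Indeed, a drop either puts it below an anchor, as just seen, or leaves its ancestors unchanged. A lift erases only links to a node that is neither held nor an anchor. So it does not cut the path from a held node to its anchor.

Within the segment, each node therefore makes all its lifts before its first drop. By Lemma 5, it makes at most $2n-2$ of them. There are at most $C+1$ maximal segments, so the whole run has at most
$$C+(C+1)(n-1)(2n-2)\le2n^2(C+1)$$
lifts. Lemma 6 completes the proof. ∎

*Proof of Proposition 1.* Substitute the bound of Lemma 9 into Lemma 10. ∎

## 6 One Additional Shared Bit

Tokens arise only when a live base is lifted. A bounded view cannot always prevent this, but an acknowledgement can. The mechanism below is that of diffusing computations [6], used for routing in [10]. Its clearing condition is adapted from the error-clearing rule of [3,4].

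Each non-root node gets a bit $p.b$ that its neighbors can read, and $r.b$ is the constant 0. A node $p$ is *calm* if every neighbor $q$ with $q.d>p.d$ satisfies $q.d=p.d+1$ and $q.b=0$. Algorithm $\mathcal{BFS}^+$ replaces $CD$ by two actions.

| Action | Guard | Statement |
|---|---|---|
| $Down$ | $p.d>Dist_p$ | $p.d:=Dist_p;\ p.b:=1$ |
| $Up$ | $p$ is calm, $p.d\le Dist_p$, and ($p.d<Dist_p$ or $p.b=1$) | $p.d:=Dist_p;\ p.b:=0$ |

A node for which both $Up$ and $CP$ are enabled executes both. If the bit is regarded as private memory, the only departure from Definition 1 with $k=1$ is that neighbors read it.

**Theorem 3.** *Under the unfair daemon and from any configuration, $\mathcal{BFS}^+$ terminates in a legitimate configuration within $O(n^4)$ moves and $3D+3$ rounds. Only $O(n^3)$ moves change a value or a bit.*

*Proof.* Split each step in which the root does not move as follows. First clear the bits of the nodes executing $Up$. Then perform the lifts and drops as in Lemma 4, with each drop setting its bit.

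Clearing a bit preserves calmness, so each bit is cleared at a calm node. Each lift is also made by a calm node. Indeed, this node is not a foot, and each of its larger neighbors either was larger at the start of the step or has just been lifted. In both cases the neighbor's bit is 0.

The parts of the execution before and after the root's step thus give 1-runs. In each of them we maintain the invariant that *every live node that has a link has bit 1*. It holds initially, since there are no links.

The invariant implies that a calm node is not live. Such a node is not a foot, and its children have larger values, hence bit 0, so they are not live. Clearing the bit of a calm node therefore preserves the invariant. A lift creates no link and no live node. In a drop, only the dropping node can gain a link or become live, and it sets its bit.

So only nodes that are not live are lifted, and the resulting bases are not live. By Lemma 7, they cannot become live while they remain bases. For $k=1$, the tokens are exactly the live bases that are not fresh. Hence there is never a token, and there are fewer than $n$ critical moves.

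Lemma 10 now gives $O(n^3)$ changes of value. Bits are cleared at most $n$ more times than they are set. Counting $CP$ moves as in Theorem 2 gives $O(n^4)$ moves in total.

A terminal configuration has $r.d=0$ and no foot. If some bits were 1, a node of largest value among those with bit 1 would be enabled for $Up$. So all bits are 0, all nodes are calm, and the configuration is legitimate.

Claims (a) and (b) in the proof of Theorem 2 hold with the same proof. After $D+1$ rounds, there is no foot, all values are at most $D$, and no bit is set again. Among the nodes with bit 1, those of largest value then stay enabled until they clear it. So $D+1$ further rounds clear all bits. From then on the algorithm behaves as $\mathcal{BFS}$, and $D+1$ more rounds suffice, as before. ∎

## 7 Conclusion

The smoothness test of [1], used as a guard, makes the work of Dolev *et al*'s algorithm bounded independently of the initial values. Among $k$-local variants, this guard is optimal up to the constant in the exponent and a polynomial factor. No such variant is polynomial with a view of radius $o(n/\log n)$, whatever its private memory, whereas one shared bit suffices with radius 1.

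Our lower bound does not cover algorithms that write a distance outside the interval between $p.d$ and $Dist_p$, or that use deliberately incorrect pointers as signals. We leave open whether either device allows polynomially many moves with radius 1 and no new variable.
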